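# Ranking and Suggesting Popular Items: Stability and Convergence Time of Frequency Move-to-Set

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to suggest popular items to users who tend to imitate the suggestions. Vojnović, Cruise, Gunawardena, and Marbach introduced the frequency move-to-set rule (FM2S) for this task and computed its suggestion frequencies, assuming that a stationary regime exists. We remove this assumption for every popularity distribution and allow the imitation probability to vary adversarially. We bound the convergence time independently of the number of items and of the gaps between their popularities, and show that the bound is tight for FM2S up to a constant factor. We prove their conjecture on positive recurrence and classify the remaining cases: on the stability boundary, one critical item gives null recurrence and two or more give transience. Finally, a change of tie-breaking gives a rule that learns the true ranking from raw selection counts, as their move-to-set rule does, and whose precision is never lower.

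**Index Terms**—Popularity ranking, suggestion, imitation, convergence time, recurrence, Lyapunov functions.

## 1 Introduction

We are concerned with a system that learns which items are popular from its users' selections while showing them a short list of suggestions. Users favor what they are shown. A system that displays the most selected items can therefore settle on the wrong list forever.

Vojnović et al. [13] gave two lightweight remedies. Move-to-set (M2S) learns the true ranking, but keeps displaying every item, however unpopular. Frequency move-to-set (FM2S) aims to display only sufficiently popular items. Their Theorem 5 identifies these items, their frequencies, and the resulting precision, provided that the algorithm has a stationary regime. Three questions are left open there:

1. Is their necessary condition for positive recurrence also sufficient, as conjectured in [13, Remark 2]?
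2. How many users are needed to approach the limit?
3. Do raw selection counts under FM2S give the true ranking [13, Section 6.4]?

We settle the first two questions and answer the third for one of the two imitation models of [13]. For the other model, our answer requires a different tie-breaking.

Section 2 sets out the model, Section 3 summarizes the results, and Section 4 places them in the literature. Sections 5 and 6 contain the algorithms and theorems, and Section 7 works out an example. Proofs are collected in the Appendix.

## 2 Problem Formulation

### 2.1 Ranking and Suggesting Items

The items $C=\{1,\dots,c\}$ have unknown popularities $r_1\ge\dots\ge r_c>0$ that sum to one. User $t=1,2,\dots$ is shown a set $S_t$ of $s$ items, where $1\le s<c$, and selects one item of $C$. Write $X_i(t)=1_{i\in S_t}$ and $r_S=\sum_{i\in S}r_i$.

The *precision* of $S$ is $|S\cap\{1,\dots,v\}|/s$, where $v$ is the number of items with $r_i\ge r_s$. *Rank rule 1* gives item $i$ the score $\rho_i(t)$, the fraction of the first $t$ users who selected it.

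### 2.2 User's Choice Model

With probability $1-p_t$, user $t$ makes a *free choice* from $r$. Otherwise the user samples from $r$ conditioned on $S_t$. Thus item $i$ is selected with probability
$$(1-p_t)r_i+p_t\,r_iX_i(t)/r_{S_t}.$$
In general, $p_t\in[0,1]$ may depend on $S_t$ and on the entire past. Imitation is *set-dependent* if $p_t=p_{S_t}$ for fixed numbers $p_S<1$. The two cases singled out in [13] are of this kind.

**Case 1.** $p_S=p$ is constant.

**Case 2.** Suggesting an item multiplies its weight by $\alpha>1$, that is, $1-p_S=1/(1+(\alpha-1)r_S)$.

We weight each user by the probability of a free choice:
$$u(t)=\sum_{\tau\le t}(1-p_\tau),\qquad T_i(t)=\sum_{\tau\le t}(1-p_\tau)(1-X_i(\tau)).$$
In Case 1, $1-T_i(t)/u(t)$ is the fraction of users who were shown item $i$.

### 2.3 The Popularity Threshold

Let $\theta\in(0,r_1)$ be the unique solution of
$$\sum_{i\in C}(1-\theta/r_i)_+=s,\tag{1}$$
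and put
$$s_i=(1-\theta/r_i)_+,\qquad w_i=1-s_i,\qquad n=\sum_{i\in C}\min(1,r_i/\theta).$$
The *competing set* is $G=\{i:r_i>\theta\}=\{1,\dots,c'\}$. An item is *critical* if $r_i=\theta$. We have $s+1\le c'\le n\le\min(c,1/\theta)$.

By (1), $r_i>\theta$ exactly when $\sum_{j\le i}(1-r_i/r_j)<s$, and $\theta=(c'-s)/\sum_{i\in G}r_i^{-1}$. Hence $G$ and $s_i$ are the competing set and frequencies of [13, Theorem 5]. The necessary condition for positive recurrence in [13, Lemma 2] is $r_c>\theta$.

## 3 Summary of Results

First, the formulas of [13, Theorem 5] are almost sure limits for every $r$. In Case 1, all frequencies are within $\varepsilon$ of their limits, with probability $1-\delta$, after
$$\frac{49\log(3n/\delta)}{(1-p)\theta\varepsilon^2}$$
users. The constant 49 cannot be replaced by $1/4$. When $c\ge2s$, equation (1) gives $\theta\ge r_{2s}/2$, so the time is controlled by the popularity of item $2s$ alone.

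Second, the state of FM2S is geometrically ergodic if $r_c>\theta$, null recurrent if $r_{c-1}>r_c=\theta$, and transient otherwise. Critical items have limit frequency zero but are suggested infinitely often.

Third, rank rule 1 learns the true ranking under FM2S in Case 2, and in both cases if ties are redrawn. We also prove, for every $r$, that FM2S is at least as precise as M2S, which [13] observed on data. The rule with redrawn ties therefore combines the ranking guarantee of [13, Theorem 3] with the higher precision of [13, Theorem 5].

## 4 Related Work

The closest work is [13], which supplies the model, the algorithm, and the limit formulas. We know of no later answer to the three questions above. Analytis et al. [1] prove convergence for ranking-based processes in which a lead reinforces itself. That hypothesis fails for FM2S, whose leading counters are frozen. Bura et al. [2] bound the regret of counter-based caching when requests do not depend on the cache.

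The nearest stability theorem is that of Ichiba et al. [6] for hybrid Atlas models. It treats nondegenerate diffusions whose drift is the sum of a name term and a rank term, under a strict stability inequality. Here the two effects multiply, and the boundary and unstable cases are included.

Several of our tools are borrowed. The distance to a cone is used as a Lyapunov function by Eryilmaz and Srikant [4] and Maguluri and Srikant [9], and the passage from drift to exponential moments follows Hajek [5]. The role of reflection directions in recurrence is known from Varadhan and Williams [12]; see [3] for walks in the quadrant. Correcting a Lyapunov function for a modulating variable is standard; see, e.g., Lo and Wade [8]. Our ranking proof exchanges paths at a meeting time, in the manner of Karlin and McGregor [7], and ends with the argument of [13, Theorem 4].

## 5 Algorithms

### 5.1 Counter Rules

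A *miss* is a selection of an item that was not suggested. Each item has a counter $W_i$, initially zero, that counts the misses in which it was selected. A *top set* is a set of $s$ items with the largest counters. A *counter rule* always suggests a top set, and may break ties in any way that depends on the past and on its own randomness.

### 5.2 Suggestion Rules

> **FM2S** [13]
> *At a miss with item $i$ selected:*
> $W_i\leftarrow W_i+1$
> *If some $j\in S$ has $W_j<W_i$, replace a uniformly chosen such $j$ by $i$*

Let $Z$ be the smallest suggested counter. By induction, suggested counters lie in $\{Z,Z+1\}$ and all others are at most $Z$. So FM2S is a counter rule. Our variant differs only in how it handles ties.

> **FM2S-R** (redrawn ties)
> *Init: draw $S$ uniformly*
> *At a miss with item $i$ selected:*
> $W_i\leftarrow W_i+1$
> *Draw $S$ uniformly among the top sets*

The rule M2S has no counters: a missed item replaces a uniformly chosen member of $S$. In Case 1, its limit distribution of $S$ is proportional to $\prod_{i\in S}r_i$ [13, Theorem 3].

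## 6 Analytical Results

### 6.1 Convergence

Our first result needs neither stationarity nor a Markov structure.

**Theorem 1.** *Items 1 and 2 hold for every counter rule, every $r$ and $s$, and arbitrary imitation probabilities.*

1. ***Convergence time.*** *Let $\varepsilon,\delta\in(0,1]$ and $U\ge49\log(3n/\delta)/(\theta\varepsilon^2)$. With probability at least $1-\delta$,*
$$|T_i(t)-w_iu(t)|\le\varepsilon w_iU\quad\text{for all }i\text{ and all }t\text{ with }u(t)\le U.$$
2. ***Limit frequencies.*** *Almost surely on $\{u(t)\to\infty\}$, we have $1-T_i(t)/u(t)\to s_i$ for all $i$, and every item with $r_i<\theta$ is suggested only finitely often.*
3. ***Tightness.*** *Fix $s$, $p<1$, and $\varepsilon\in(0,1/2]$, and run FM2S in Case 1. Along some sequence of distributions $r$ with $n\to\infty$,*
$$\Pr\{T_1(t)>(1+\varepsilon)w_1u(t)\}\to1\quad\text{at }t=\Big\lfloor\frac{\log n}{4(1-p)\theta\varepsilon^2}\Big\rfloor.$$

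**Proof.** See Appendix A.2. □

**Corollary 1.** *In Case 1, the time-averaged precision of any counter rule tends almost surely to $(s_1+\dots+s_v)/s$. At any fixed $t\ge49\log(3n/\delta)/((1-p)\theta\varepsilon^2)$, with probability at least $1-\delta$, item $i$ has been suggested more often than item $j$ for all pairs with $(1-\varepsilon)r_i>(1+\varepsilon)\max(r_j,\theta)$.*

The first claim follows from item 2, and the second from item 1 with $U=(1-p)t$.

### 6.2 Stability

Under set-dependent imitation, the state $\Phi=((Z-W_i)_{i\in C},S)$ of FM2S is a Markov chain, equivalent to the chain (21) of [13]. Call a state *flat* if all counters are equal. The state space consists of the states reachable from flat states.

**Theorem 2.** *Under any set-dependent imitation, $\Phi$ is irreducible and aperiodic, and the following hold.*

1. ***Stable case.*** *If $r_c>\theta$, then $\Phi$ is positive recurrent and geometrically ergodic.*
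2. ***One critical item.*** *If $r_{c-1}>r_c=\theta$, then $\Phi$ is null recurrent.*
3. ***Remaining cases.*** *If $r_c<\theta$ or $r_{c-1}=r_c=\theta$, then $\Phi$ is transient.*
4. ***Items that keep appearing.*** *Almost surely, the items suggested infinitely often are exactly those with $r_i\ge\theta$.*

**Proof.** See Appendix A.3. □

Item 1 is the conjecture of [13]. The transience in item 3 has a simple mechanism. A critical item that enters $S$ displaces a competing item. This speeds up the competing counters and leaves the other critical items further behind.

### 6.3 Learning the Ranking

**Theorem 3.** *Rank rule 1 and the suggestion rules above have the following properties.*

1. ***Multiplicative boost.*** *In Case 2, under any counter rule, including FM2S, $\rho(t)$ converges almost surely to the distribution proportional to $r_i+(\alpha-1)(r_i-\theta)_+$. This limit induces the true ranking.*
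2. ***Redrawn ties.*** *Suppose that imitation is set-dependent and that $p_{A\cup\{i\}}\ge p_{A\cup\{j\}}$ whenever $r_i\ge r_j$ and $A\subseteq C\setminus\{i,j\}$ has $s-1$ items. This includes Cases 1 and 2. Under FM2S-R, $\rho(t)$ converges almost surely to a deterministic $\rho$, and $\rho_i>\rho_j$ if and only if $r_i>r_j$.*
3. ***Comparison with M2S.*** *In Case 1, the limit average precision of any counter rule is at least that of M2S. It is strictly larger if $c\ge s+2$ and $r_s>r_c$.*

**Proof.** See Appendix A.4. □

## 7 A Numerical Example

Critical items occur for the most familiar popularity law. Take Zipf's law $r_i=1/(iH_c)$, where $H_c$ is the harmonic number and $c\ge2s+1$. Since $\sum_{i\le2s}(1-i/(2s+1))=s$, we have $\theta=r_{2s+1}$. Thus item $2s+1$ is critical for every $s$.

For $s=7$, item $i\le14$ has frequency $1-i/15$ in Case 1, and the precision is $11/15$. Item 15 returns infinitely often with frequency zero, and all later items eventually disappear. The chain is null recurrent for $c=15$ and transient for $c>15$. Although it has no stationary distribution, Theorem 1 applies, with $n\le1/\theta=15H_c$.

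## 8 Concluding Remarks

We have determined when FM2S is stable and, up to a constant factor in the worst case, how quickly its frequencies converge. One question of [13] remains open: whether rank rule 1 orders the competing items correctly in Case 1 under the original tie-breaking. In that case Corollary 1 recovers their order from the suggestion frequencies.

## Appendix

### A.1 Two Properties of Counter Rules

Let $W(t)$ be the counters after $t$ users, and let $K=\max_iW_i$. The numbers $s_i\in[0,1]$ sum to $s$. So if $X$ is the indicator of a top set and $\varphi$ is nondecreasing, then $\sum_iX_i\varphi(W_i)\ge\sum_is_i\varphi(W_i)$. Equivalently,
$$\sum_i(1-X_i)\varphi(W_i)\le\sum_iw_i\varphi(W_i).\tag{2}$$

Just before $K$ increases, the selected item and all $s$ suggested items have counter $K$. Counters never decrease, so at all times
$$\text{all suggested items, and some unsuggested item, have }W_i\ge K-1.\tag{3}$$

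We also use $w_ir_i=\min(r_i,\theta)$ and $w_1=\min_iw_i$.

### A.2 Proof of Theorem 1

**Item 1.** Put $L=\log(3n/\delta)$, $a=\varepsilon/7$, $z=e^a$, and $d=a\theta U$. Then $d\ge L/a\ge7$ and $e^{\pm a}-1\le\pm a+a^2$.

Suppose that a positive process $F$ has conditional mean increment at most $b_tF(t-1)$ at user $t$, where $b_t$ is known before the selection. Then $F(t)\exp(-\sum_{\tau\le t}b_\tau)$ is a supermartingale. By the maximal inequality, except with probability at most $F(0)e^{-L}$,
$$F(t)\le\exp\Big(L+\sum_{\tau\le t}b_\tau\Big)\quad\text{for all }t.\tag{4}$$
We apply (4) to three kinds of processes, and consider only times with $u(t)\le U$.

*The largest counter.* Let $y_i=z^{W_i}-1$ and $F=n+\sum_iw_iy_i$. By (2),
$$\sum_i\min(r_i,\theta)(1-X_i)(y_i+1)\le\theta\Big(n+\sum_i(1-X_i)y_i\Big)\le\theta F.\tag{5}$$
So we may take $b_t=(z-1)\theta(1-p_t)$. Also $F\ge z^{K-1}$ by (2) and (3). Hence (4) gives
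$$K(t)\le\theta u(t)+2d+1.\tag{6}$$

*Competing items.* For $i\in G$, take $F=z^{\pm W_i}$ and $b_t=(z^{\pm1}-1)r_i(1-p_t)(1-X_i(t))$. This gives $|W_i-r_iT_i|\le d+ar_iT_i$. With (6), we get $(1-a)r_iT_i\le(1+4a)\theta U$, so $r_iT_i\le2\theta U$. Therefore
$$|W_i(t)-r_iT_i(t)|\le3d,\qquad i\in G.\tag{7}$$

*Other items.* For $i\notin G$, take $F=z^{W_i}-1+r_i/\theta$. Since $r_iz^{W_i}\le\theta F$, we may take $b_t=(z-1)\theta(1-p_t)(1-X_i(t))$. Then $z^{W_i}\le1+F\le\exp(2L+(z-1)\theta T_i)$, so
$$W_i(t)\le\theta T_i(t)+3d,\qquad i\notin G.\tag{8}$$

The initial values of all these processes sum to $n+2c'+(n-c')\le3n$. Thus (6)–(8) hold together with probability at least $1-\delta$. Work on this event, and let $R_i=\max(r_i,\theta)=\theta/w_i$.

For every $i$ we have $R_iT_i(t)\le\theta u(t)+5d+1$. This follows from (6) and (7) if $i\in G$, and from $T_i\le u$ otherwise.

For the lower bound, at least $c'-s$ competing items are unsuggested at each step. Hence
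$$\sum_{i\in G}T_i(t)\ge(c'-s)u(t)=\sum_{i\in G}\theta u(t)/r_i.$$
So some $i\in G$ has $r_iT_i(t)\ge\theta u(t)$, and (7) gives
$$K(t)\ge\theta u(t)-3d.\tag{9}$$

Now fix any item $i$, and let $\tau\le t$ be the last user who was shown $i$. By (3), $W_i(\tau)\ge K(\tau)-2$. By (7)–(9),
$$R_iT_i(\tau)\ge\theta u(\tau)-6d-2.$$
If there is no such user, this holds with $\tau=0$. Between $\tau$ and $t$, the processes $T_i$ and $u$ have equal increments, and $R_i\ge\theta$. The inequality therefore holds at $t$ as well.

We have shown $|R_iT_i(t)-\theta u(t)|\le7d=\varepsilon\theta U$. Dividing by $R_i$ proves item 1.

**Item 2.** Apply item 1 and (9) for all large integers $U$, with $\varepsilon=U^{-1/4}$ and $\delta=U^{-2}$. By the Borel–Cantelli lemma, $T_i/u\to w_i$ and $\liminf K/u\ge\theta$.

The martingale $M_i=W_i-r_iT_i$ has predictable quadratic variation at most $r_iu(t)$, so $M_i(t)=o(u(t))$. If $r_i<\theta$, then eventually $W_i<K-1$, and $i$ is no longer suggested, by (3).

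**Item 3.** Take $s+1$ items of popularity $(s+1)\theta$ and $k$ items of popularity $\theta$, where $\theta=1/((s+1)^2+k)$. This $\theta$ solves (1), and $n=s+1+k$. Let $k\to\infty$. Put $g=1+2\varepsilon\le2$ and $\lambda=\theta u(t)\sim(\log k)/(4\varepsilon^2)$.

For an integer $1\le\ell\le g\lambda$, let $t_\ell=\lfloor\ell/(g\theta(1-p))\rfloor$. The number of free choices of a given critical item up to $t_\ell$ is binomial. Its law is within $O((\log k)/k)$ in total variation of the Poisson law with mean $\ell/g$. By Stirling's bound, the latter gives the value $\ell$ probability at least
$$\frac{\exp(-(\ell/g)(g\log g-g+1))}{e\sqrt\ell}\ge\frac{e^{-2\varepsilon^2\lambda}}{e\sqrt{2\lambda}}=k^{-1/2-o(1)}.$$

The events that different coordinates of a multinomial vector are at least $\ell$ are pairwise negatively correlated. By Chebyshev's inequality, at least $k^{1/3}$ items have $\ell$ or more free choices by time $t_\ell$, except with probability at most $k^{-1/2+o(1)}$.

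If $K(t_\ell)<\ell$, each of these items must have been suggested, since otherwise its counter would equal its number of free choices. But each entry into $S$ at counter value $Z+1$ removes a suggested item with counter $Z$, so there are at most $s$ entries per counter value. At most $s\ell<k^{1/3}$ items can then have been suggested, a contradiction.

A union bound over $\ell$ shows that, with probability tending to one, $K(\tau)\ge g\theta u(\tau)-1$ for all $\tau\le t$. Since $r_1\ge g\theta$, the argument with the last user shown item 1 gives
$$r_1T_1(t)\ge g\lambda-3-\max_{\tau\le t}|M_1(\tau)|.$$
By Doob's inequality, the maximum is $O(\sqrt\lambda)$ in probability. So $r_1T_1(t)>(1+\varepsilon)\lambda$ with probability tending to one. □

### A.3 Proof of Theorem 2

#### A.3.1 State Space and Drift

From any state, raise unsuggested counters until enough items have entered for all suggested counters to be equal. Then raise the remaining counters to that level. This reaches a flat state.

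From a flat state with $j\in S$ and $i\notin S$, select $i$ and then each evicted item in turn, stopping when $j$ is evicted, and let $j$ be evicted last. Raising the unsuggested counters gives the flat state with set $S\cup\{i\}\setminus\{j\}$. Hence $\Phi$ is irreducible. Selecting a suggested item leaves $\Phi$ unchanged, so it is aperiodic.

For a function $f$ of the counters, define
$$\mathcal Lf=\sum_ir_i(1-X_i)\,[f(W+e_i)-f(W)].$$
The one-step drift of $f$ is $(1-p_S)\mathcal Lf$. We use two criteria for irreducible aperiodic chains on a countable space.

- If a function $f\ge1$ has drift at most $-bf$, with $b>0$, outside a finite set, and finite drift on that set, the chain is positive recurrent and geometrically ergodic [11, Theorem 15.0.1].
- If a nonnegative function with finite sublevel sets has nonpositive drift outside a finite set, the chain is recurrent [10, Theorem 2.5.2].

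For real $x$, let $y_i(x)=W_i-x$ if $i\in G$, and $y_i(x)=(W_i-x)_+$ otherwise. Define
$$Q=\min_x\sum_iw_iy_i(x)^2,\qquad B=\sqrt Q,\qquad\Delta=\max_{i\in G}(K-W_i).$$
These quantities are unchanged by a common shift of the counters.

**Lemma 1.** *For every $r$ and every counter rule, $B$ changes by at most 1 per step, and $\sqrt{w_1}\,\Delta/2\le B\le\sqrt c\,\Delta$. There are constants $\beta,b_1>0$ and $\eta\in(0,1)$ such that*
$$\mathcal LQ\le3-\beta B,\qquad\mathcal Le^{\eta B}\le b_1-\eta^2e^{\eta B}.\tag{10}$$

**Proof.** The quantity $B$ is the distance from $W$ to a fixed cone in the norm $(\sum_iw_iy_i^2)^{1/2}$, which gives the first claim. Taking $x=K$ gives $B\le\sqrt c\,\Delta$.

Now fix a minimizer $x$. Both $K-x$ and $x-W_i$, for $i\in G$, are at most $B/\sqrt{w_1}$. This gives the lower bound on $B$. Optimality of $x$ gives $\sum_iw_iy_i=0$. Keeping $x$ fixed during a step,
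$$\mathcal LQ\le\sum_i\min(r_i,\theta)(1-X_i)(2y_i+1)\le1+2\theta\sum_i(1-X_i)y_i=1+2\theta\sum_i(s_i-X_i)y_i.$$
Outside $G$ we have $s_i-X_i\le0$ and $y_i\ge W_i-x$. Using $\sum_i(s_i-X_i)=0$ and (3), we obtain
$$\sum_i(s_i-X_i)y_i\le\sum_i(s_i-X_i)(W_i-K)\le s-s_{c'}\Delta.$$
Since $\theta s\le1$, the first inequality in (10) holds with $\beta=2\theta s_{c'}/\sqrt c$.

Let $\eta=\beta/8$. If $B\ge6/\beta$, then $\mathcal LB\le\mathcal LQ/(2B)\le-2\eta$, and so
$$\mathcal Le^{\eta B}\le e^{\eta B}(\eta\mathcal LB+\eta^2)\le-\eta^2e^{\eta B}.$$
The states with $B<6/\beta$ are absorbed in $b_1$. □

If $r_c>\theta$, then $G=C$ and $B$ has finite sublevel sets. The first criterion proves **item 1**.

If $r_c<\theta$, item $c$ is suggested finitely often, by Theorem 1. The states with $c\in S$ are then transient, and so is the chain.

#### A.3.2 One Critical Item

In this subsection and the next, $r_c=\theta$. Let $J=C\setminus G$, $k=|J|$, $m=c'-s$, and $\xi=|S\cap J|$. For $i\in G$ put $a_i=w_i/m$. These numbers sum to one and are less than $1/m$. Define
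$$\bar W=\sum_{i\in G}a_iW_i,\qquad Y=(\bar W-W_j)_{j\in J}.$$
Exactly $m+\xi$ competing items are unsuggested, and $a_ir_i=\theta/m$. Writing $\mathbf 1$ for the all-ones vector, we get
$$\mathcal L\bar W=\theta(1+\xi/m),\qquad\mathcal LY=\theta\sum_{j\in J}X_j(e_j+\mathbf 1/m).\tag{11}$$
Moreover $Y_j\ge-\Delta$ and $K-W_j\le Y_j+\Delta$. By (3), $Y_j\le1$ whenever $X_j=1$.

Let $k=1$ and $H=1+Y^2+\theta Q/6$. This function has finite sublevel sets. Write $\mathcal LY^2=2Y\mathcal LY+\sigma^2$, where $\sigma^2$ is the rate-weighted sum of the squared jumps of $Y$. Then $\sigma^2\le1$, and $\sigma^2\ge\theta$ when $X_c=0$. By (10),
$$\mathcal LH\le2Y\mathcal LY+\sigma^2+\theta/2-\theta\beta B/6.$$

Since $2Y\mathcal LY\le4$, there is $b_0$ such that $\mathcal L\log H\le\mathcal LH/H\le0$ whenever $B\ge b_0$.

In all but finitely many states with $B<b_0$, the value $Y$ is large and positive. There $X_c=0$ and $\mathcal LY=0$, and each jump of $H$ is $2Y$ times the jump of $Y$, plus $O(1)$. Taylor's formula gives
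$$\mathcal L\log H\le\frac{\sigma^2+\theta/2-2\sigma^2}{Y^2}+O(Y^{-3})<0.$$

By the second criterion, the chain is recurrent. By Theorem 1, the states with $c\in S$ are visited with frequency zero, so it is not positive recurrent. This proves **item 2**.

#### A.3.3 Two or More Critical Items

Let $k\ge2$. Put $\kappa=\sum_{i\in G}a_i^2$ and note that $\kappa<1/m$. For small $\zeta>0$ and $\gamma\in(0,1)$, define on $\mathbb R^k$
$$\Gamma=I+\kappa\mathbf 1\mathbf 1^{\top},\quad\nu(y)=(y^{\top}\Gamma^{-1}y)^{1/2},\quad N=\nu-\zeta\mathbf 1^{\top}y,\quad f=N^{-\gamma}.$$

*Choice of $\zeta$ and $\gamma$.* Let $h=\mathbf 1^{\top}y/\nu(y)$ and $g=\mathbf 1^{\top}\Gamma\mathbf 1$. For nonzero $y\ge0$ we have $1\le h\le\sqrt g$, so $N>0$ if $\zeta<1/g$.

Since $e_j+\mathbf 1/m=\Gamma e_j+(1/m-\kappa)\mathbf 1$ and $\Gamma^{-1}\mathbf 1=\mathbf 1/(1+k\kappa)$,
$$\nabla N\cdot(e_j+\mathbf 1/m)=\frac{y_j}{\nu}+\frac{(1/m-\kappa)h}{1+k\kappa}-\zeta(1+k/m).$$
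Fix $\zeta<1/g$ so small that this is positive for all nonzero $y\ge0$.

Next, $\operatorname{tr}(\Gamma\nabla^2N)=(k-1)/\nu$ and $\nabla N^{\top}\Gamma\nabla N=1-2\zeta h+\zeta^2g$. Therefore
$$\operatorname{tr}(\Gamma\nabla^2f)=-\gamma N^{-\gamma-2}\big[(k-1)(1-\zeta h)-(1+\gamma)(1-2\zeta h+\zeta^2g)\big].$$
At $\gamma=0$ the bracket is at least $\zeta(1-\zeta g)>0$. Fix $\gamma$ so small that it stays positive.

By homogeneity and compactness, there is $b>0$ such that, on a cone slightly wider than the orthant,
$$f\ge b|y|^{-\gamma},\quad\nabla f\cdot(e_j+\mathbf 1/m)\le-b|y|^{-\gamma-1},\quad\operatorname{tr}(\Gamma\nabla^2f)\le-b|y|^{-\gamma-2}.\tag{12}$$

*A corrector.* The rate-weighted second-moment matrix of the jumps of $Y$ is
$$\theta\operatorname{diag}(1-X_j)_{j\in J}+\omega\mathbf 1\mathbf 1^{\top},\qquad\omega=\sum_{i\in G}a_i^2r_i(1-X_i).$$
Let $\chi=\sum_{i\in G}a_i^2(W_i-\bar W)$. Then $|\chi|\le\Delta$, and $\mathcal L\chi=\omega-\kappa\theta(1+\xi/m)$ by (11). The matrix therefore equals
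$$\theta\Gamma+(\mathcal L\chi)\mathbf 1\mathbf 1^{\top}+O(\xi).\tag{13}$$
Put $\psi=\frac12\mathbf 1^{\top}(\nabla^2f)\mathbf 1$. For a large constant $R$, define
$$\Psi=f(Y)-\chi\psi(Y)+|Y|^{-3}e^{\eta B},\qquad\Omega=\{|Y|\ge R,\ e^{\eta B}\le|Y|^3\}.$$

*Drift of $\Psi$.* In $\Omega$, and one step from it, $\Delta=O(\log|Y|)$. Since $Y_j\ge-\Delta$, the bounds (12) apply there once $R$ is large. On $\Omega$, Taylor's formula and (10)–(13) give
$$\begin{aligned}
\mathcal Lf(Y)&\le-\theta b\,\xi|Y|^{-\gamma-1}-\tfrac12\theta b|Y|^{-\gamma-2}+\psi\mathcal L\chi+O(\xi|Y|^{-\gamma-2}+|Y|^{-\gamma-3}),\\
\mathcal L(\chi\psi(Y))&=\psi\mathcal L\chi+O(|Y|^{-\gamma-3}\log|Y|),\\
\mathcal L(|Y|^{-3}e^{\eta B})&\le|Y|^{-3}(b_1-\eta^2e^{\eta B})+O(|Y|^{-4}e^{\eta B})\le b_1|Y|^{-3}.
\end{aligned}$$
The terms $\psi\mathcal L\chi$ cancel. Since $\gamma<1$, we obtain $\mathcal L\Psi\le0$ on $\Omega$ for large $R$.

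*Escape.* In $\Omega$, and one step from it,
$$\Psi\ge\tfrac12b|Y|^{-\gamma}+|Y|^{-3}e^{\eta B}.$$
So $\Psi\ge\Psi_0:=\min(1,bR^{-\gamma}/2)$ at the first exit from $\Omega$.

Start from a flat state with $S\subset G$, and perform the exchange of Section A.3.1 $\ell$ times, selecting only competing items. This reaches a state with $B=\chi=0$ and $Y=\ell\mathbf 1$. For large $\ell$, that state lies in $\Omega$ and has $\Psi<\Psi_0$. By optional stopping, the chain started there stays in $\Omega$ forever with positive probability. Flat states lie outside $\Omega$, so the chain is transient. This completes **item 3**.

#### A.3.4 Items Suggested Infinitely Often

Let $r$ be arbitrary. By Theorem 1, only a critical item $j$ needs attention. By Lévy's zero-one law, it suffices to show that $j$ is eventually suggested with probability bounded below, uniformly over starting states with $j\notin S$.

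Let the items be selected at the points of independent Poisson processes with rates $r_i$. This does not change the law of the successive states at misses. Until $j$ enters $S$, the other items evolve as FM2S on $C\setminus\{j\}$. That system has the same $\theta$ and is independent of the Poisson process of $j$. Let $K'(x)$ be its largest counter at time $x$.

In that system, the function $F$ of (5) satisfies $\mathbb EF(x)\le F(0)e^{(z-1)\theta x}$ and $F\ge w_1z^{K'}$. Take $z=\exp((\theta x)^{-1/2})$. For large $x$ we have $F(0)\le2n$. Markov's inequality then gives, with probability at least $1/2$,
$$K'(x)\le\theta x+\sqrt{\theta x}\,\log(4en/w_1).$$

By the central limit theorem, the Poisson count of $j$ exceeds the right side with a probability that tends to a positive constant, independent of the starting state. On both events, $j$ must have entered $S$. This proves **item 4**. □

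### A.4 Proof of Theorem 3

**Item 1.** In Case 2, item $i$ is selected with probability $(1-p_t)r_i(1+(\alpha-1)X_i(t))$, and $u(t)\ge t/\alpha$. By the strong law for martingales,
$$t\rho_i(t)=r_i\big[u(t)+(\alpha-1)(u(t)-T_i(t))\big]+o(t).$$
Divide by $u(t)$, apply Theorem 1, and use $r_is_i=(r_i-\theta)_+$ and $\sum_i\rho_i(t)=1$.

**Item 2.** Let $W^\ell$ be the counters after the $\ell$th miss, and let $S^\ell$ be the set then drawn. Given the past, the next miss selects $i\notin S^\ell$ with probability $r_i/(1-r_{S^\ell})$.

Define a *reduced chain* on the counters of $G$, modulo a common shift. It draws $S$ uniformly among the top sets of $G$, selects $i\in C\setminus S$ with probability $r_i/(1-r_S)$, and increments $W_i$ if $i\in G$. Repeatedly raising a smallest counter leads from any state to the flat state. So this chain has at most one invariant distribution.

*Step 1: The reduced chain governs the limit.* Call $\ell$ exceptional if some top set of $W^\ell$ is not contained in $G$. At a nonexceptional index, the competing counters move as in the reduced chain.

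By Theorem 1, only $o(t)$ of the first $t$ users see an item outside $G$. Each user causes a miss with probability bounded below, so the indices with $S^\ell\not\subseteq G$ have density zero. At an exceptional index, $S^\ell\not\subseteq G$ with probability at least $1/\binom cs$. By the strong law for martingales, the exceptional indices have density zero too.

Since $r_c\le1-r_S\le1$, Lemma 1 gives $\sup_\ell\mathbb Ee^{\eta B^\ell}<\infty$ and
$$\mathbb E[Q^{\ell+1}-Q^\ell\mid\text{past}]\le3/r_c-\beta B^\ell.$$
The increments of $Q^\ell$ are at most $2B^\ell+1$ in absolute value, and hence bounded in $L^2$. Summing and applying the strong law for martingales shows that the averages of $B^\ell$ are almost surely bounded. The empirical distributions of the competing counters, modulo shifts, are therefore tight.

Apply the same strong law to the indicator of each state. Because exceptional indices have density zero, every limit point of the empirical distributions is invariant for the reduced chain. So an invariant distribution exists, and the empirical distributions converge to it.

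Consequently, the empirical distribution of $S^\ell$ converges to a deterministic $\hat\pi$. This $\hat\pi$ is also the Cesàro limit of the law of $S^\ell$ in the reduced chain started flat.

*Step 2: Exchanging two items.* Let $r_i\ge r_j$, and let $A\subseteq C\setminus\{i,j\}$ have $s-1$ items. We claim that
$$\hat\pi(A\cup\{i\})\ge\hat\pi(A\cup\{j\}).\tag{14}$$
The right side vanishes unless $A\cup\{j\}\subseteq G$, so assume this. Then $i\in G$ too.

A path $(S^0,i_1,S^1,\dots,i_\ell,S^\ell)$ of the reduced chain started flat has probability
$$\prod_{h=0}^{\ell}\frac1{\#\{\text{top sets of }W^h\}}\ \prod_{h=1}^{\ell}\frac{r_{i_h}}{1-r_{S^{h-1}}}.\tag{15}$$
Consider a path with $S^\ell=A\cup\{j\}$, and let $\tau\le\ell$ be the last index with $W_i^\tau=W_j^\tau$. Exchange $i$ and $j$ in $S^\tau,i_{\tau+1},\dots,S^\ell$. This is an injection into the paths that end in $A\cup\{i\}$, and it preserves the first product in (15). If $\tau=\ell$, it preserves the second product as well.

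If $\tau<\ell$, then $W_j^h>W_i^h$ for all $h>\tau$, because $S^\ell$ contains $j$ but not $i$. In particular $i_{\tau+1}=j$. The exchange affects the second product in three ways.

- At step $\tau+1$, if $i\notin S^\tau$, the factor $r_j/(1-r_{S^\tau})$ becomes $r_i/(1-r_{S^\tau})$. If $i\in S^\tau$, a factor $r_j/(r_j+b)$ with $b\ge0$ becomes $r_i/(r_i+b)$. Neither change is a decrease.
- For $h>\tau$, the set $S^h$ contains $j$ whenever it contains $i$. So the exchange does not increase $1-r_{S^h}$.
- Among $i_{\tau+2},\dots,i_\ell$, item $j$ occurs at least as often as item $i$. So the product of these numerators does not decrease.

Summing over paths and averaging over $\ell$ proves (14).

*Step 3: Rank scores.* Each time a set $S$ is drawn, it is shown to a geometric number of users with mean $1/((1-p_S)(1-r_S))$. The fraction of users who see $S$ therefore converges almost surely to
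$$\pi(S)\propto\frac{\hat\pi(S)}{(1-p_S)(1-r_S)}.$$
By the hypothesis on $p_S$, the distribution $\pi$ also satisfies (14). The strong law for martingales gives
$$\rho_i(t)\to r_i\sum_S\pi(S)(1-p_S)+\sum_{S\ni i}\pi(S)p_S\frac{r_i}{r_S}.$$

Let $r_i\ge r_j$, and compare the second sums as in [13, Theorem 4]. A set containing both items contributes at least as much for $i$ as for $j$. The other sets pair off as $A\cup\{i\}$ and $A\cup\{j\}$, and each of the three factors is at least as large for $i$. The first term is a fixed positive multiple of $r_i$, so item 2 follows.

**Item 3.** Let $q_i$ be the limit frequency of item $i$ under M2S. For $A\subseteq C$, let $E(A)$ be the sum of $\prod_{i\in S}r_i$ over the $s$-subsets $S$ of $A$. Then $1-q_i=E(C\setminus\{i\})/E(C)$, and hence
$$r_i(1-q_i)-r_j(1-q_j)=(r_i-r_j)\,\frac{E(C\setminus\{i,j\})}{E(C)}.\tag{16}$$

Put $D_i=s_i-q_i$. On $G$, the quantity $r_iD_i=r_i(1-q_i)-\theta$ is nonincreasing in $i$, by (16). Outside $G$, $D_i<0$. So the sign of $D_i$ is nonincreasing in $i$, and $\sum_iD_i=0$.

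Either $D$ vanishes identically, or $D_1>0>D_c$ and every proper partial sum of $D$ is positive. By Corollary 1, the difference of the precisions is $(D_1+\dots+D_v)/s$, which is therefore nonnegative.

If $D$ vanishes and $c\ge s+2$, then $G=C$, and (16) forces $r$ to be uniform. If $r_s>r_c$, then $r$ is not uniform and $v<c$. This proves the strict inequality. □

## References

[1] P.P. Analytis, A. Gelastopoulos, and H. Stojic, "Ranking-Based Rich-Get-Richer Processes," arXiv:1910.01066.

[2] A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland-Tremblay, "Learning to Cache and Caching to Learn: Regret Analysis of Caching Algorithms," arXiv:2004.00472.

[3] C. da Costa, M. Menshikov, and A. Wade, "Passage-Times for Partially-Homogeneous Reflected Random Walks on the Quadrant," arXiv:2307.07458.

[4] A. Eryilmaz and R. Srikant, "Asymptotically Tight Steady-State Queue Length Bounds Implied by Drift Conditions," arXiv:1104.0327.

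[5] B. Hajek, "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications," *Advances in Applied Probability*, vol. 14, pp. 502-525, 1982.

[6] T. Ichiba, V. Papathanakos, A. Banner, I. Karatzas, and R. Fernholz, "Hybrid Atlas Models," *Annals of Applied Probability*, vol. 21, no. 2, pp. 609-644, 2011.

[7] S. Karlin and J. McGregor, "Coincidence Probabilities," *Pacific J. Math.*, vol. 9, pp. 1141-1164, 1959.

[8] C.H. Lo and A.R. Wade, "Non-Homogeneous Random Walks on a Half Strip with Generalized Lamperti Drifts," arXiv:1512.04242.

[9] S.T. Maguluri and R. Srikant, "Queue Length Behavior in a Switch under the MaxWeight Algorithm," arXiv:1503.05872.

[10] M. Menshikov, S. Popov, and A. Wade, *Non-Homogeneous Random Walks*. Cambridge Univ. Press, 2016.

[11] S.P. Meyn and R.L. Tweedie, *Markov Chains and Stochastic Stability*, second ed. Cambridge Univ. Press, 2009.

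[12] S.R.S. Varadhan and R.J. Williams, "Brownian Motion in a Wedge with Oblique Reflection," *Comm. Pure and Applied Math.*, vol. 38, pp. 405-443, 1985.

[13] M. Vojnović, J. Cruise, D. Gunawardena, and P. Marbach, "Ranking and Suggesting Popular Items," *IEEE Trans. Knowledge and Data Eng.*, vol. 21, no. 8, 2009, doi:10.1109/TKDE.2009.34.
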